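# On the Critical Step Size for Solving Systems of Variational Inequalities in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a Hadamard manifold, we study the system of variational inequalities (SVI) in the fixed-point form $u=T_1v$, $v=T_2u$, where $T_i$ is a projected forward step of size $\mu$ for a vector field $A_i$. Let the fields be gradients whose Hessians lie between $\nu$ and $L$, and whose norms are at most $G$, on a compact convex feasible set, with $0\le\nu<L$ and $\mu\le 2/(\nu+L)$. In Euclidean space every such system is easy. We prove that in hyperbolic space of curvature $-\kappa$ this class of systems is tractable exactly when
$$\nu\ \ge\ \nu_*:=\sqrt\kappa\,G\tanh(\sqrt\kappa\,\mu G/2).$$
In this range a parallel algorithm reaches accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations, independently of the dimension $m$. Below the threshold, for a suitable feasible set and an accuracy inverse polynomial in $m$, every randomized algorithm needs $2^{\Omega(m)}$ queries, and for rational parameters the problem is PPAD-hard. The hard range includes arbitrarily small step sizes and condition numbers arbitrarily close to one. For sufficiently small $\nu>0$ and a suitable feasible set, we also obtain a deterministic lower bound $\varepsilon^{-\Omega(m)}$ on every negatively curved Hadamard manifold of dimension $m\ge7$.

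**Keywords:** system of variational inequalities; Hadamard manifold; parallel algorithm; query complexity; PPAD; Jacobi field

**MSC:** 47J20; 53C20; 68Q17; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $F$ be an operator on that space. The variational inequality problem (VIP) asks for $z\in C$ with $\langle Fz,x-z\rangle\ge0$ for all $x\in C$. Its solutions are the fixed points of $P_C(I-\mu F)$, where $\mu>0$. For monotone Lipschitz operators they can be approximated by Korpelevich's extragradient rule [1].

In 2008, Ceng, Wang and Yao [2] coupled two such problems into the system
$$\begin{cases}\langle u-v+\mu_1F_1v,\ x-u\rangle\ge0&\forall x\in C,\\ \langle v-u+\mu_2F_2u,\ x-v\rangle\ge0&\forall x\in C.\end{cases}\tag{1}$$
It is equivalent to $u=P_C(v-\mu_1F_1v)$, $v=P_C(u-\mu_2F_2u)$. Their method rests on the fact that both maps are nonexpansive when the operators are inverse strongly monotone and the steps are small. The most favorable case is $F_i=\nabla f_i$ with $\nu I\preceq\nabla^2f_i\preceq LI$ and $\mu_1=\mu_2=\mu\le2/(\nu+L)$. Both maps are then $(1-\mu\nu)$-Lipschitz.

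In 2003, Németh [3] formulated the VIP on a Hadamard manifold $\mathcal M$. Ceng, Shehu and Wang [4] did the same for (1) in 2020. In 2021, Wang et al. [5] proposed parallel subgradient extragradient rules for this system with monotone Lipschitz fields $A_1,A_2$. Their convergence theorems for the system assume certain inequalities and limits along the iterates, and give no rate. This leaves the basic question open: under which assumptions on the data can the system be solved efficiently?

The inequalities displayed in [5] pair tangent vectors with different base points. We therefore take as our definition the fixed-point form given in [5, Lemma 8], with equal step sizes. The SVI asks for $(u,v)\in C\times C$ such that
$$u=T_1v,\qquad v=T_2u,\qquad\text{where }\ T_ix:=P_C\big(\exp_x(-\mu A_ix)\big).\tag{2}$$

Curvature is known to affect forward steps. Foglia and Colao [6] gave a convex function on the hyperbolic plane whose gradient step is not nonexpansive for any step size. Ghirardelli, Owren and Celledoni [7] found step-size conditions under which forward steps of cocoercive fields are nonexpansive. Criscitiello and Boumal [8] proved that negative curvature obstructs acceleration in convex minimization, which costs a polynomial factor. These results do not decide whether (2) can be solved by some other method.

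In this article we decide this for gradient fields. Suppose that $\nu I\preceq\operatorname{Hess}f_i\preceq LI$ and $\|\operatorname{grad}f_i\|\le G$ on a compact convex set $C$, where $0\le\nu<L$ and $\mu\le2/(\nu+L)$. For $\kappa>0$ put
$$\nu_*:=\sqrt\kappa\,G\tanh\frac{\sqrt\kappa\,\mu G}{2}.\tag{3}$$

If the curvature is at least $-\kappa$ and $\nu\ge\nu_*$, a simple parallel algorithm solves (2), linearly when $\nu>\nu_*$ (Theorem 1). Our main result, Theorem 3, is the converse. In the hyperbolic space $\mathbb H^m_\kappa$ of curvature $-\kappa$, for every $\nu<\nu_*$, there is a feasible set on which solving (2) to inverse-polynomial accuracy takes exponentially many queries. For rational parameters it is also PPAD-hard. Thus a problem that is a contraction in $\mathbb R^m$ can be as hard as Brouwer's fixed-point problem in $\mathbb H^m_\kappa$. For $\nu=0$ this happens at every admissible step size.

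The hard fields can be chosen monotone and Lipschitz on the whole space, so they satisfy the standing assumptions of [5]. Lower bounds also hold on positive definite matrices (Corollary 2) and, for small $\nu$, under variable negative curvature (Theorem 4).

The hardness needs curvature, two different fields and a constraint. If $f_1=f_2$, a minimizer $u$ over $C$ gives the solution $(u,u)$. If $C=\mathcal M$ and $\mu L<1$, the system has a potential, and plain iteration works when $f_1+f_2$ is bounded below (Theorem 2).

In our construction, curvature cancels the contraction supplied by strong convexity. A slightly active projection then destroys the potential, and the remaining equations encode an arbitrary two-player game. The second step is related to the observation of Baillon, Combettes and Cominetti [9] that cycles of two projections are variational while cycles of three are not. The passage from fixed points to games is the imitation device of McLennan and Tourky [10].

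Section 2 collects the geometric tools and the known hardness results. Section 3 contains the algorithms, the construction and the lower bounds.

## 2. Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold of dimension $m$ with distance $d$. We write $|\cdot|$ for the Euclidean norm.

**Proposition 1** (see [11,12])**.** *Let $C\subset\mathcal M$ be nonempty, closed and convex.*

*(i) The projection $P_C$ is nonexpansive, and $d(\cdot,C)$ is convex. A point $u\in C$ equals $P_Cw$ if and only if $\langle\exp_u^{-1}w,\exp_u^{-1}x\rangle\le0$ for all $x\in C$.*

*(ii) The function $\frac12d^2(\cdot,p)$ is $1$-strongly convex. In particular, the midpoint $z$ of $x$ and $y$ satisfies*
$$d^2(z,p)\le\tfrac12d^2(x,p)+\tfrac12d^2(y,p)-\tfrac14d^2(x,y).$$

Fix a unit-speed geodesic $\gamma$ and put $n=m-1$. A parallel orthonormal frame identifies the normal spaces of $\gamma$ with $\mathbb R^n$. The *Fermi coordinates* $(s,y)\mapsto\exp_{\gamma(s)}y$ cover $\mathcal M$. On the axis $y=0$ the metric is Euclidean and the Christoffel symbols vanish. Normal Jacobi fields solve $J''=\mathcal R(s)J$, where $\mathcal R(s)$ is symmetric and positive semidefinite.

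**Lemma 1.** *Let $Y''=\mathcal RY$ be a matrix solution with $Y(s_*)$ invertible and $Y'(s_*)=0$. Then $Y$ is invertible everywhere and $U:=Y'Y^{-1}$ is symmetric. For a normal Jacobi field $J=Y\xi$, the vector $\omega:=Y^\top(J'-UJ)$ is constant, and*
$$\xi(s_1)=\xi(s_0)+\Big(\int_{s_0}^{s_1}(Y^\top Y)^{-1}ds\Big)\omega.\tag{4}$$

**Proof.** For each $x$, the function $|Yx|^2$ is convex and has its minimum at $s_*$. Hence $Y$ is invertible. The Wronskians $Y^\top Y'-Y'^\top Y$ and $Y^\top J'-Y'^\top J$ are constant. The first is zero, so $U$ is symmetric and the second equals $\omega$. Finally, $J'-UJ=Y\xi'$, which gives (4). $\square$

**Definition 1.** The *residual* of $(u,v)\in C\times C$ is
$$r(u,v):=\big(d^2(u,T_1v)+d^2(v,T_2u)\big)^{1/2}.$$
The pair is an *$\varepsilon$-solution* if $r(u,v)\le\varepsilon$. In the lower bounds, an algorithm knows $\mathcal M$, $C$ and all parameters, and may compute with them freely. A *query* at $x\in\mathcal M$ returns the values of $f_1,f_2$ at $x$ and all their derivatives that exist there.

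An *$\alpha$-fixed point* of $b:[0,1]^k\to[0,1]^k$ is a point $x$ with $\|x-b(x)\|_\infty\le\alpha$.

**Proposition 2.** *There are absolute constants $\lambda_0\ge1$ and $\alpha_0\in(0,1)$ such that the following hold for self-maps $b$ of $[0,1]^k$ that are $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$.*

*(i) (See [13].) For fixed $k\ge3$, a deterministic algorithm needs $\Omega(\alpha^{-(k-2)})$ evaluations of $b$ to find an $\alpha$-fixed point, as $\alpha\to0$.*

*(ii) (See [14].) A randomized algorithm needs $2^{\Omega(k)}$ evaluations of $b$ to find an $\alpha_0$-fixed point with probability at least $2/3$.*

*(iii) (See [15].) Finding an $\alpha_0$-fixed point is PPAD-hard when $b$ is given by a circuit that evaluates it in polynomial time.*

We need a smooth version of $b$ that is cheap to evaluate. It is obtained from the shifted-grid covering of dimension theory.

**Lemma 2.** *Let $b$ be as in Proposition 2 and let $\alpha\in(0,1)$. There is a $C^2$ map $g$ from $\mathbb R^k$ to its closed unit ball with the following properties.*

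*(i) $\|Dg\|+\|D^2g\|\le\operatorname{poly}(k)/\alpha$, for an absolute polynomial.*

*(ii) Near any given point, $g$ is an explicit function of the values of $b$ at no more than $k+1$ points. These points do not depend on $b$.*

*(iii) If $|z-g(z)|\le\alpha/(2k)$, then the point of the cube nearest to $kz$ is an $\alpha$-fixed point of $b$.*

**Proof.** Extend $b$ to $\mathbb R^k$ by composing it with the nearest-point map onto the cube, and put $h=\alpha/\lambda_0$. Let $\rho:\mathbb R\to[0,1]$ be a $1$-periodic, piecewise polynomial $C^2$ function which vanishes within distance $1/(4k+4)$ of $\mathbb Z$ and equals $1$ at distance at least $1/(2k+2)$ from $\mathbb Z$. We may take $|\rho'|=O(k)$ and $|\rho''|=O(k^2)$.

For $j=0,\dots,k$, let $c_j(x)$ be the center of the cell containing $x$ in the grid $h(\mathbb Z^k+\frac j{k+1}\mathbf 1)$. Put
$$w_j(x)=\prod_{l=1}^k\rho\Big(\frac{x_l}h-\frac j{k+1}\Big),\qquad \tilde b(x)=\frac{\sum_jw_j(x)\,b(c_j(x))}{\sum_jw_j(x)}.$$
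Each coordinate $x_l$ produces a factor smaller than $1$ for at most one $j$. Hence some $w_j(x)$ equals $1$. Since $w_j$ vanishes near the cell boundaries of its grid, $\tilde b$ is $C^2$. It takes values in the cube, and $\|\tilde b-b\|_\infty\le\alpha/2$.

Let $g(z)=\tilde b(kz)/k$. Properties (ii) and (iii) follow at once. The $p$-th derivatives of the normalized weights are at most $\operatorname{poly}(k)h^{-p}$ for $p=1,2$. These weights sum to $1$, and the values $b(c_j(x))$ differ by at most $\alpha$ in each coordinate. This gives (i). $\square$

## 3. Algorithms and Complexity Criteria

Except in Theorem 2, we work under the following assumptions.

**Hypothesis 1 (H1).** *The set $C\subset\mathcal M$ is nonempty, compact and convex.*

**Hypothesis 2 (H2).** *For $i=1,2$, $A_i=\operatorname{grad}f_i$, where $f_i$ is $C^1$ on $\mathcal M$ and $C^2$ near $C$.*

**Hypothesis 3 (H3).** *At every point of $C$, $\nu I\preceq\operatorname{Hess}f_i\preceq LI$ and $\|A_i\|\le G$.*

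**Hypothesis 4 (H4).** *The parameters satisfy $0\le\nu<L$, $G>0$ and $0<\mu\le2/(\nu+L)$.*

Note that (H4) implies $\mu\nu<1$. For $\ell>0$ define
$$\varrho(\lambda,\ell):=\cosh(\sqrt\kappa\,\ell)-\mu\lambda\,\frac{\sinh(\sqrt\kappa\,\ell)}{\sqrt\kappa\,\ell}.$$
This is decreasing in $\lambda$, and $\varrho(\lambda,\ell)=1$ exactly when $\mu\lambda=\sqrt\kappa\,\ell\tanh(\sqrt\kappa\,\ell/2)$. In particular, $\varrho(\nu_*,\mu G)=1$.

### 3.1. The Parallel Algorithm

Algorithm 1 is the Krasnosel'skii–Mann iteration (cf. [16]) on $C\times C$.

> **Algorithm 1:** The parallel algorithm for the SVI.
>
> **Initialization:** Choose $u_0,v_0\in C$.
>
> **Step 1.** Compute $T_1v_l$ and $T_2u_l$ simultaneously.
>
> **Step 2.** Let $u_{l+1}$ be the midpoint of $u_l$ and $T_1v_l$. Let $v_{l+1}$ be the midpoint of $v_l$ and $T_2u_l$.
>
> Increase $l$ by one and return to Step 1.

The next estimate is of the type studied in [7]. We need it with its exact constant.

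**Lemma 3.** *Assume (H1)–(H4). Suppose that the sectional curvature is at least $-\kappa$ along the geodesics $s\mapsto\exp_x(-s\mu A_ix)$, $x\in C$, $0\le s\le1$. Then $T_i$ is $\varrho(\nu,\mu G)$-Lipschitz on $C$.*

**Proof.** The differential of $x\mapsto\exp_x(-\mu A_ix)$ sends a unit vector $w$ to $J(1)$. Here $J$ is the Jacobi field with $J(0)=w$ and $J'(0)=-\mu\operatorname{Hess}f_i\,w$. In a parallel frame, $J''=\mathcal RJ$ with $\|\mathcal R\|\le\kappa\mu^2G^2$. By (H3) and (H4), $\|I-s\mu\operatorname{Hess}f_i\|\le1-s\mu\nu$ for $0\le s\le1$. Therefore
$$|J(s)|\le1-s\mu\nu+\kappa\mu^2G^2\int_0^s(s-s')|J(s')|\,ds'.$$
Iterating this inequality bounds $|J|$ by the solution of the corresponding integral equation. The value of that solution at $s=1$ is $\varrho(\nu,\mu G)$. Integrate along geodesics of $C$ and apply Proposition 1(i). $\square$

**Theorem 1.** *Assume (H1)–(H4). Suppose that the curvature of $\mathcal M$ is at least $-\kappa$ and that $\nu\ge\nu_*$. Put $\varrho=\varrho(\nu,\mu G)\le1$. Then Algorithm 1 converges to a solution of (2), and*
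$$r(u_l,v_l)\le\sqrt2\,\operatorname{diam}(C)\,\min\Big\{\frac2{\sqrt{l+1}},\ \Big(\frac{1+\varrho}2\Big)^l\Big\}.$$
*Moreover, $\operatorname{diam}(C)\le2G/\nu$. If $\nu>\nu_*$, then $\varrho<1$ and the solution is unique.*

**Proof.** By Lemma 3, the map $\mathbf T(u,v)=(T_1v,T_2u)$ is $\varrho$-Lipschitz on $C\times C$ with the product metric. This set is a retract of a closed ball, so Brouwer's theorem gives a fixed point $z^*$. It is unique if $\varrho<1$.

Write $z_l=(u_l,v_l)$ and $r_l=d(z_l,\mathbf Tz_l)$. The triangle inequality gives
$$r_{l+1}\le d(z_{l+1},\mathbf Tz_l)+\varrho\,d(z_l,z_{l+1})=\tfrac{1+\varrho}2r_l.$$
Proposition 1(ii) gives $d^2(z_{l+1},z^*)\le d^2(z_l,z^*)-r_l^2/4$. These two inequalities yield the stated bound. Every cluster point is a solution, and the distance to each solution is nonincreasing. Hence the whole sequence converges.

Finally, along a unit-speed geodesic of $C$, the derivative of $f_i$ increases at rate at least $\nu$ and stays in $[-G,G]$. This bounds the diameter. $\square$

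Without constraints, no curvature restriction is needed. The argument is a version of Toland's duality [17].

**Theorem 2.** *Let $C=\mathcal M$ and $A_i=\operatorname{grad}f_i$, where $f_i\in C^2(\mathcal M)$, $\operatorname{Hess}f_i\preceq LI$, $\mu L<1$, and $f_1+f_2$ is bounded below. Then the iteration $v_l=T_2u_l$, $u_{l+1}=T_1v_l$ satisfies $\sum_lr^2(u_l,v_l)<\infty$. In particular, it finds an $\varepsilon$-solution in $O(\varepsilon^{-2})$ steps.*

**Proof.** The function
$$\Phi(u,v)=\tfrac12d^2(u,v)-\mu f_1(v)-\mu f_2(u)$$
is $(1-\mu L)$-strongly convex in each variable separately. The point $u$ minimizes $\Phi(\cdot,v)$ if and only if $v=T_2u$. Likewise, $v$ minimizes $\Phi(u,\cdot)$ if and only if $u=T_1v$. Put $V(u)=\min_v\Phi(u,v)$. Then $V(u)\le\Phi(u,u)\le-\mu\inf(f_1+f_2)$, and
$$V(u_{l+1})=\Phi(u_{l+1},v_l)\ge\Phi(u_l,v_l)+\tfrac{1-\mu L}2d^2(u_l,u_{l+1})\ge V(u_l)+\tfrac{1-\mu L}2r^2(u_l,v_l).$$
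Summation completes the proof. $\square$

### 3.2. The Hard Systems

We treat two settings together, both with $m\ge3$.

**Setting A.** $\mathcal M=\mathbb H^m_\kappa$, the parameters satisfy (H4), and $\nu<\nu_*$. The geodesic $\gamma$ is arbitrary.

**Setting B.** $\mathcal M$ has a unit tangent vector $\gamma'(0)$ such that every plane containing it has negative curvature. The numbers $\mu,L,G>0$ with $\mu L<2$ are given, and $\nu>0$ will be chosen. Here $-\kappa$ denotes a lower curvature bound on the ball of radius $10$ about $\gamma(0)$.

For $t>0$, let $Y$ be as in Lemma 1 with $s_*=-t/2$. After right multiplication by a constant matrix, we may assume that
$$\int_{-t}^0(Y^\top Y)^{-1}ds=tI.\tag{5}$$
This determines $Y$ up to a constant orthogonal factor on the right. The following matrices do not depend on that factor:
$$h^+=\frac t\mu U(0),\qquad h^-=-\frac t\mu U(-t),\qquad Z=\big(Y(0)Y(0)^\top\big)^{-1}.$$

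**Lemma 4.** *In Setting A, and in Setting B for a suitable $\nu>0$ satisfying (H4), there are $t\in(0,\mu G)$, $\Lambda<\min\{L,1/\mu\}$ and $\theta>0$ such that*
$$\nu I\prec h^\pm\prec\Lambda I,\qquad h^++\theta Z\preceq\Lambda I,\qquad \varrho(\lambda^-,t)\,\varrho(\lambda^+,t)<1.\tag{6}$$
*Here $\lambda^-$ and $\lambda^+$ are the least eigenvalues of $h^-$ and $h^++\theta Z$, respectively. In Setting B one may take $t\le1$.*

**Proof.** In Setting A, $Y$ is a constant multiple of $\cosh(\sqrt\kappa(s+t/2))I$. Thus $h^\pm=\lambda(t)I$, where
$$\lambda(t)=\frac{\sqrt\kappa\,t}\mu\tanh\frac{\sqrt\kappa\,t}2.$$
This function increases from $0$ to $\nu_*$ on $[0,\mu G]$. Choose $t<\mu G$ and $\Lambda$ with $\nu<\lambda(t)<\Lambda<\min\{L,1/\mu\}$, and take $\theta$ small. Then $\varrho(\lambda^-,t)=1$ and $\varrho(\lambda^+,t)<1$.

In Setting B, put $\Lambda=\frac12\min\{L,1/\mu\}$ and $\theta=\Lambda/2$. As $t\to0$,
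$$h^\pm=\frac{t^2}{2\mu}\mathcal R(0)+O(t^3),\qquad Z\to I,\qquad\varrho(\lambda^-,t)\varrho(\lambda^+,t)\to1-\mu\theta.$$
Since $\mathcal R(0)\succ0$, it suffices to fix a small $t$ and then a small $\nu>0$. $\square$

**The feasible set.** Let $k=\lfloor n/2\rfloor$ and split $\mathbb R^n=\mathbb R^k\times\mathbb R^{n-k}$. For a small $a>0$ put $t'=t+a$ and
$$\Gamma=\int_0^a(Y^\top Y)^{-1}ds,\qquad\Delta=\operatorname{diag}\big(I_k,\ (1+a)^{-1}I_{n-k}\big).$$
Use the remaining orthogonal freedom in $Y$ to make $\Gamma$ diagonal. In Setting A keep $Y$ scalar. Define the diagonal matrices
$$D=(I+\Gamma/t)\Delta^{-1},\qquad B=\Gamma^{-1}(D-I),\qquad W=(tI+\Gamma)^{-1}(D-I),$$
and the symmetric matrices
$$S=U(0)+Y(0)^{-\top}BY(0)^{-1},\qquad h_1=-\frac{t'}\mu\Big(U(-t)+Y(-t)^{-\top}WY(-t)^{-1}\Big).$$
Since $D\succ I$ and $U(0)\succ0$, we have $S\succ0$. As $a\to0$, we have $W\to0$ and hence $h_1\to h^-$.

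Let $\mathcal T_R$ be the closed $R$-neighborhood of the segment $\gamma([-t',0])$. It is compact and convex. Set
$$\beta(s,y)=\frac{s(s+t')}{t'}+\frac12\langle Sy,y\rangle,\qquad C=\{x\in\mathcal T_{R/2}:\beta(x)\le0\},\tag{7}$$
and write $\bar u=\gamma(0)$ and $\bar v=\gamma(-t)$.

**The game.** Let $g$ be any $C^2$ map from $\mathbb R^k$ to its closed unit ball. Let $E:\mathbb R^k\to\mathbb R^{n-k}$ be the standard inclusion. For $z=(z',z'')\in\mathbb R^k\times\mathbb R^{n-k}$ define
$$\Pi_1(z)=\tfrac12|z'|^2-\langle Ez',z''\rangle,\qquad\Pi_2(z)=\tfrac12|z''|^2-\langle Eg(z'),z''\rangle.$$
Let $\chi$ be a fixed piecewise polynomial $C^2$ function of $|z|$, equal to $1$ for $|z|\le6$ and to $0$ for $|z|\ge7$. Put
$$F=\big(\nabla_{z'}(\chi\Pi_1),\ \nabla_{z''}(\chi\Pi_2)\big).$$
For $|z|\le6$ we have $F(z)=(z'-E^\top z'',\ z''-Eg(z'))$. Hence
$$\langle F(z),z\rangle\ge\tfrac12|z|^2-|z|,\qquad|z'-g(z')|\le\sqrt2\,|F(z)|\qquad(|z|\le6).\tag{8}$$
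Let $\Omega\ge1$ bound the first and second derivatives of $\chi\Pi_1$ and $\chi\Pi_2$. Define
$$q_1=\frac{1+a}a\,\chi\,(\Pi_1-\Pi_2),\qquad q_2=\chi\Pi_1-q_1.$$
Then $q_2+q_1=\chi\Pi_1$ and $q_2+q_1/(1+a)=\chi\Pi_2$. This gives the key identity
$$\nabla q_2+\Delta\nabla q_1=F.\tag{9}$$

We also need a confining term. Let $\Theta(0)=\Theta'(0)=0$, and let $\Theta''(x)$ equal $1$ on $[0,4]$, equal $(6-x)/2$ on $[4,6]$, and vanish for $x\ge6$. Put $\Psi(z)=\frac12|z|^2-\Theta(|z|)$. Then $0\preceq\nabla^2\Psi\preceq I$ and $0\le\Theta'\le5$. The vector $\nabla\Psi(z)$ is a nonnegative multiple of $z$. It vanishes for $|z|\le4$ and has norm at least $1$ for $|z|\ge6$.

**The functions.** Given $\tau\in(0,1]$ and a small constant $c>0$, choose
$$0<\eta\le c\tau/\Omega^2,\qquad0<\delta\le c\eta\tau.\tag{10}$$
Define
$$p_1(\xi)=\delta^2\frac{\eta t'}{\mu t}\,q_1(\xi/\delta),\qquad p_2(\xi)=\delta^2\Big(\theta\,\Psi(\xi/\delta)+\frac\eta\mu\,q_2(\xi/\delta)\Big),$$
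and, in Fermi coordinates,
$$\begin{aligned}f_1(s,y)&=-\frac{t'}\mu(s+t)+\frac\Lambda2(s+t)^2+\frac12\langle h_1y,y\rangle+p_1\big(Y(-t)^{-1}y\big),\\ f_2(s,y)&=\frac t\mu s+\frac\Lambda2s^2+\frac12\langle h^+y,y\rangle+p_2\big(Y(0)^{-1}y\big).\end{aligned}\tag{11}$$

The constants are chosen in the order $a$, $R$, $c$, each sufficiently small. The letter $K$ and the symbol $O(\cdot)$ denote bounds that may depend on $a$, $R$ and the earlier choices. They do not depend on $g,\tau,c,\eta,\delta$.

In Setting A, all constants are also independent of $m$. Indeed, every matrix above is scalar on each of the two blocks, with entries independent of $m$. The geometric estimates below concern only the metric, the exponential map and $P_C$, which commute with $O(k)\times O(n-k)$. Each estimate involves a bounded number of vectors. It therefore takes place in a totally geodesic subspace of bounded dimension.

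**Lemma 5.** *The constants $a,R,c$ can be chosen so that the following hold.*

*(i) The set $C$ is compact and convex, and $\bar v$ is an interior point. Near $\bar u$ its boundary is smooth, with outer unit normal $(1,Sy)+O(|y|^2)$.*

*(ii) The functions (11) satisfy (H2) and (H3), and the Hessian bounds hold on all of $\mathcal T_R$.*

*(iii) Every $\delta^2$-solution satisfies $d(u,\bar u)+d(v,\bar v)\le K\delta$.*

**Proof.** As $R\to0$, the metric tends to the Euclidean one and the Christoffel symbols tend to zero, uniformly on $\mathcal T_R$. For functions with bounded first and second coordinate derivatives, the Riemannian Hessian is therefore uniformly close to the coordinate Hessian.

(i) The coordinate Hessian of $\beta$ is $\operatorname{diag}(2/t',S)\succ0$. Thus $\beta$ is convex on $\mathcal T_R$ for small $R$, and $C$ is convex. We have $\beta(\bar v)<0$, $\beta(\bar u)=0$ and $\partial_s\beta(\bar u)=1$. Near $\bar u$ the boundary is a graph $s=O(|y|^2)$, and normalizing $\operatorname{grad}\beta$ gives the stated normal.

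(ii) Up to an error $O(\eta\Omega)=O(c)$, the coordinate Hessian of $f_1$ is $\operatorname{diag}(\Lambda,h_1)$. Up to the same error, that of $f_2$ lies between $\operatorname{diag}(\Lambda,h^+)$ and $\operatorname{diag}(\Lambda,h^++\theta Z)$. By (6), the Riemannian Hessians lie between $\nu I$ and $LI$ when $a,R,c$ are small.

On $C$ we have $-t'\le s\le0$. Since $\mu\Lambda<1$, this gives $|\partial_sf_i|\le(t+2a)/\mu$. The derivatives in $y$ tend to zero with $R$ and $c$. As $t<\mu G$, the gradient bound follows.

(iii) Let $\bar f_1,\bar f_2$ be obtained from (11) by replacing $p_1$ with $0$ and $p_2(\xi)$ with $\frac\theta2|\xi|^2$. Denote their projected steps by $\bar T_1,\bar T_2$. The forward step of $\bar f_2$ sends $\bar u$ to $\bar v$. The forward step of $\bar f_1$ sends $\bar v$ to $\gamma(a)$, whose projection is $\bar u$. Hence
$$\bar T_2\bar u=\bar v,\qquad\bar T_1\bar v=\bar u.$$

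Up to errors that vanish as $a$ and then $R$ tend to zero, the Hessians of $\bar f_1$ and $\bar f_2$ on $C$ have spectra in $[\lambda^-,\Lambda]$ and $[\lambda^+,\Lambda]$. With the same proviso, their gradients have norm at most $t/\mu$. Since $\mu\Lambda<1$, Lemma 3 applies with these bounds. By (6), the maps $\bar T_i$ have Lipschitz constants $\varrho_i$ with $\varrho_1\varrho_2<1$.

Because $\Theta'\le5$ and $\eta\Omega\le c$, the gradients of $f_i$ and $\bar f_i$ differ by $O(\delta)$ on $C$. So $d(T_ix,\bar T_ix)\le K\delta$ for $x\in C$. For a $\delta^2$-solution we obtain
$$d(u,\bar u)\le K\delta+\varrho_1d(v,\bar v),\qquad d(v,\bar v)\le K\delta+\varrho_2d(u,\bar u).$$
Since $\varrho_1\varrho_2<1$, this proves (iii). $\square$

We now compute the system near $(\bar u,\bar v)$.

**Lemma 6.** *Let $(u,v)$ be a $\delta^2$-solution, and let $y_u,y_v$ be the normal Fermi coordinates of $u,v$. Put $\xi_u=Y(0)^{-1}y_u$ and $\xi_v=Y(-t)^{-1}y_v$. If $c$ is small, then*
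$$\xi_v=\xi_u-\mu\nabla p_2(\xi_u)+O(\delta^2),\qquad\xi_u=\xi_v-\frac{\mu t}{t'}\,\Delta\nabla p_1(\xi_v)+O(\delta^2).\tag{12}$$

**Proof.** We use the following first-order formula. Let $x=(s_0+O(\delta),y)$ with $y=O(\delta)$. Suppose that
$$df(x)=\big(-\ell/\mu+O(\delta)\big)ds+\langle\zeta,dy\rangle,\qquad\zeta=O(\delta),$$
where $\ell\ne0$ is fixed. Then $\exp_x(-\mu\operatorname{grad}f(x))$ has coordinates
$$\big(s_0+\ell+O(\delta),\ J(s_0+\ell)+O(\delta^2)\big),\qquad J(s_0)=y,\quad J'(s_0)=-\mu\zeta/\ell,\tag{13}$$
where $J$ is a normal Jacobi field along $\gamma$. This is Taylor's formula for the exponential map, as a function of the point and the covector. It uses no higher derivatives of $f$. By Lemma 5(iii), it applies at both $u$ and $v$.

*The step from $u$.* Here $s_0=0$, $\ell=-t$, and $\zeta=h^+y_u+Y(0)^{-\top}\nabla p_2(\xi_u)$. The constant vector of Lemma 1 is
$$\omega=Y(0)^\top\Big(\frac\mu t\zeta-U(0)y_u\Big)=\frac\mu t\nabla p_2(\xi_u).$$
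By (4) and (5), $\xi(-t)=\xi_u-\mu\nabla p_2(\xi_u)$. The endpoint is within $O(\delta)$ of the interior point $\bar v$, so $P_C$ does not move it. Since $d(v,T_2u)\le\delta^2$, the first equation in (12) follows.

*The step from $v$.* Here $s_0=-t$, $\ell=t'$, and $\zeta=h_1y_v+Y(-t)^{-\top}\nabla p_1(\xi_v)$. The definition of $h_1$ gives
$$\omega=W\xi_v-\frac\mu{t'}\nabla p_1(\xi_v).$$
We have $(tI+\Gamma)W=D-I$ and $tI+\Gamma=tD\Delta$. Hence (4) yields
$$\xi(a)=\xi_v+(tI+\Gamma)\omega=D\Big(\xi_v-\frac{\mu t}{t'}\Delta\nabla p_1(\xi_v)\Big).\tag{14}$$

*The projection.* By Lemma 5(i), the outer normal geodesics of $C$ near $\bar u$ have variation fields with $J'(0)=SJ(0)$. For such a field $\omega=B\xi(0)$, and so
$$\xi(a)=(I+\Gamma B)\xi(0)=D\xi(0).$$
Since $D$ is invertible, these geodesics foliate a neighborhood of $\gamma(a)$. By Proposition 1(i), $P_C$ sends each of them to its foot. Thus $P_C$ is smooth near $\gamma(a)$, and to first order it multiplies the coordinate $\xi$ by $D^{-1}$. Together with (14) and $d(u,T_1v)\le\delta^2$, this gives the second equation in (12). $\square$

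**Lemma 7.** *If $c$ is small and $(u,v)$ is a $\delta^2$-solution, then $z=(z',z''):=\xi_u/\delta$ satisfies $|z'-g(z')|\le\tau$.*

**Proof.** Put $\hat z=\xi_v/\delta$ and $e=\mu\theta\nabla\Psi(z)$. After division by $\delta$, (12) reads
$$\hat z=z-e-\eta\nabla q_2(z)+O(\delta),\qquad z=\hat z-\eta\Delta\nabla q_1(\hat z)+O(\delta).$$
The first equation gives $|\nabla q_1(\hat z)-\nabla q_1(z)|\le K\Omega(|e|+\eta\Omega+\delta)$. Add the two equations and use (9) and (10). For small $c$ we obtain
$$|e+\eta F(z)|\le K\big(\eta\Omega|e|+\eta^2\Omega^2+\delta\big)\le\tfrac12|e|+\tfrac12\eta\tau.\tag{15}$$

Suppose that $|z|\ge6$. Then $|e|\ge\mu\theta$, whereas $\eta|F(z)|\le2c$ and $\eta\tau\le c$. This contradicts (15) for small $c$.

Suppose that $4\le|z|\le6$. By (8), the component of $e+\eta F(z)$ in the direction of $z$ is at least $|e|+\eta$. This also contradicts (15).

Hence $|z|<4$ and $e=0$. Now (15) gives $|F(z)|\le\tau/2$, and (8) completes the proof. $\square$

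### 3.3. The Lower Bounds

**Theorem 3.** *Fix $\kappa>0$ and parameters satisfying (H4) with $\nu<\nu_*$. There are a constant $c_0>0$ depending only on these parameters, an absolute constant $N$, and compact convex sets $C_m\subset\mathbb H^m_\kappa$ with nonempty interior, $m\ge3$, such that the following hold for $\varepsilon=c_0m^{-N}$.*

*(i) Every randomized algorithm which, for all $f_1,f_2$ satisfying (H2) and (H3) on $C_m$, finds an $\varepsilon$-solution with probability at least $2/3$ needs $2^{\Omega(m)}$ queries.*

*(ii) If the parameters are rational, finding an $\varepsilon$-solution is PPAD-hard. This holds for instances whose fields can be evaluated in time polynomial in the input size and the number of digits required.*

**Proof.** Use Setting A and the set (7), which does not depend on $g$. Given $b$ as in Proposition 2 and $\alpha\in(0,1)$, take $g$ from Lemma 2 and put $\tau=\alpha/(2k)$. We may take $\Omega=\operatorname{poly}(k)/\alpha$. Choosing $\eta$ and $\delta$ within a constant factor of the upper bounds in (10), we get
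$$\delta^2\ge\frac{\alpha^8}{K\operatorname{poly}(k)}.\tag{16}$$
By Lemma 5, the functions (11) are admissible. By Lemma 7 and Lemma 2(iii), any $\delta^2$-solution determines an $\alpha$-fixed point of $b$. By Lemma 2(ii), a query to $f_1,f_2$ can be answered with at most $2(k+1)$ evaluations of $b$.

Take $\alpha=\alpha_0/2$. Since $k=\lfloor(m-1)/2\rfloor$, (16) gives $\delta^2\ge c_0m^{-N}$. Assertion (i) now follows from Proposition 2(ii).

For (ii), choose $t,\Lambda,\theta,a,R,\eta,\delta$ rational. The other coefficients in (7) and (11) are elementary functions of rational numbers. Thus the instance can be written down in polynomial time, and its fields can be evaluated as stated from the circuit for $b$. The decoding is a linear map of $y_u$ followed by truncation to the cube. Rounding its output to polynomially many digits still gives an $\alpha_0$-fixed point. Proposition 2(iii) applies. $\square$

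The sets $C_m$ themselves hide no difficulty. They are given by two explicit inequalities, and by symmetry the projection onto them is a problem in dimension at most three.

**Corollary 1.** *Fix $\kappa>0$ and parameters satisfying (H4). The systems on $\mathbb H^m_\kappa$ satisfying (H1)–(H3) can be solved to accuracy $\varepsilon$ with a number of queries polynomial in $m$ and $1/\varepsilon$ if and only if $\nu\ge\nu_*$. When $\nu<\sqrt\kappa\,G$, this condition reads*
$$\mu\le\frac2{\sqrt\kappa\,G}\operatorname{artanh}\frac\nu{\sqrt\kappa\,G}.$$
*When $\nu\ge\sqrt\kappa\,G$, it always holds.*

**Proof.** Combine Theorems 1 and 3 with (3). $\square$

For any $\mu,G>0$, every pair $0<\nu<L<\min\{\nu_*,1/\mu\}$ lies in the hard range. So neither a small value of $\mu L$ nor a ratio $L/\nu$ close to one is enough to make the SVI tractable.

**Corollary 2.** *Let the parameters be as in Theorem 3. Assertion (i) holds, with $m$ replaced by $j$ and with a feasible set that may have empty interior, on every Hadamard manifold containing a totally geodesic copy of $\mathbb H^j_\kappa$. In particular, it holds with $\kappa=1/8$ on the positive definite matrices of order $j+1$, with the metric $\operatorname{tr}(X^{-1}VX^{-1}V)$.*

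**Proof.** Let $\mathcal N$ be the copy, and replace $f_i$ by $f_i\circ P_{\mathcal N}+\frac\Lambda2d^2(\cdot,\mathcal N)$. At points of $\mathcal N$ the gradient is unchanged. The Hessian there is block diagonal, with blocks $\operatorname{Hess}f_i$ and $\Lambda I$. Hence (H3) and the residual on $C_j\times C_j$ are preserved. A query at $x$ is answered from the germs of the original functions at $P_{\mathcal N}x$, which again requires at most $2(k+1)$ values of $b$.

For the last statement, take the orbit of the identity under $X\mapsto QXQ^\top$, $Q\in SO_0(j,1)$. This orbit is totally geodesic. A boost with parameter $s$ moves the identity a distance $\sqrt8\,|s|$, so the curvature of the orbit is $-1/8$. $\square$

**Theorem 4.** *Let $\mathcal M$ be a Hadamard manifold of dimension $m\ge7$. Suppose that it has a unit tangent vector such that every plane containing this vector has negative curvature. Let $\mu,L,G>0$ with $\mu L<2$. Then there are $\nu>0$ satisfying (H4) and a compact convex set $C$ with nonempty interior such that every deterministic algorithm for the systems satisfying (H2) and (H3) needs*
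$$\Omega\big(\varepsilon^{-(m-6)/16}\big)$$
*queries to find an $\varepsilon$-solution, as $\varepsilon\to0$. The implied constant depends on $\mathcal M$ and the parameters.*

**Proof.** Repeat the reduction of Theorem 3 in Setting B. The dimension $k\ge3$ is now fixed. By (16), for small $\varepsilon$ we may take $\alpha=K\varepsilon^{1/8}$. Proposition 2(i) gives $\Omega(\varepsilon^{-(k-2)/8})$ queries, and $k-2\ge(m-6)/2$. $\square$

**Remark 1.** The fields in Theorem 3 can be made monotone and Lipschitz on all of $\mathbb H^m_\kappa$, as assumed in [5].

Let $\sigma$ be the distance to $\gamma([-t',0])$. Take a smooth cutoff $\chi_0$ equal to $1$ on $[0,0.7R]$ and to $0$ beyond $0.9R$. Take also a smooth convex function $\vartheta$ which vanishes on $[0,0.6R]$, has $\vartheta''>0$ on $[0.7R,0.9R]$, and is eventually affine. Replace $f_i$ by
$$\chi_0(\sigma)f_i+K_1\vartheta(\sigma).$$
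Away from the segment, $\sigma$ is locally $C^{1,1}$. Orthogonally to its gradient, its Hessian lies almost everywhere between $\sqrt\kappa\tanh(\sqrt\kappa\,\sigma)$ and $\sqrt\kappa\coth(\sqrt\kappa\,\sigma)$. Hence $\vartheta(\sigma)$ is convex, has bounded Hessian, and is strongly convex on the shell $0.7R\le\sigma\le0.9R$.

By Lemma 5(ii), for large $K_1$ the new function is convex and has a globally Lipschitz gradient. Its Lipschitz constant may exceed $L$, but it is independent of $m$ and $b$. Nothing changes near $C$, and queries are simulated as before.

**Remark 2.** All results concern the fixed-point form (2). We do not treat the variant obtained by inserting parallel transports into the inequalities of [5]. The hard feasible sets are thin and anisotropic, and we do not claim the same threshold for a prescribed set such as a ball. The exponent in Theorem 4 has not been optimized.
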